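# A Short Proof of Exactness of the Duality Gap Penalty for the Linear Static Stackelberg Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short proof of the exact penalty theorem of Anandalingam and White. If the linear Stackelberg problem, with ties resolved in the leader's favor, has a feasible point, then for all sufficiently large penalties every global solution of the penalized problem solves it. The proof compares such a solution with a point, fixed in advance, at which the same constraints are active. Linear programming duality is the only result it quotes. It uses no vertices, error bounds, or limits, and no boundedness assumption.**

## I. Introduction

In the linear static Stackelberg problem, a leader announces $x\in R_+^N$ and a follower replies with a point $y$ that maximizes $dy$ over

$$Y(x)=\{y\in R_+^M:\ Dy\le q-Cx\}.$$

The leader has constraints of its own, which may involve the reply. Write $z=(x,y)$ and

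$$Z=\{(x,y):\ Ax+By\le p,\ Cx+Dy\le q,\ x\ge0,\ y\ge0\},$$

$$S=\{(x,y)\in Z:\ y\text{ maximizes }dy\text{ over }Y(x)\}.$$

As in the proof in [1], the leader may choose among the follower's optimal replies. The problem is then the following.

P1:

$$\operatorname*{Max}_{z\in S}\ F(z)=ax+by. \tag{1}$$

We make one *assumption*.

H: The set $S$ is nonempty.

Anandalingam and White [1, Theorem 3] showed that P1 can be solved by penalizing the follower's duality gap with a finite weight. They assume that the follower always has an optimal reply, and that $Z$ and the follower's dual feasible set are nonempty and bounded. Their proof also starts from a solution of P1, so H is among its hypotheses. It places an optimum of the penalized problem at a pair of vertices, bounds the gap by a multiple of the reciprocal of the weight, and then uses the finiteness of the vertex sets. In this note, we prove the theorem under H alone.

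There are several related papers. The method was developed further in [2]. Campêlo, Dantas, and Scheimberg [3] objected to its compactness assumption and analyzed the penalized problem without it, so the removal of boundedness is not itself new. Exact penalties for complementarity constraints are treated in [4] and [5]. Ye and Zhu [6] prove local exactness of the value function penalty from an error bound, when the leader's constraints involve only $x$; see [7] for a corrected proof.

The shortest earlier argument known to us for the present theorem, and the closest to ours, is the vertex argument in the form given for concave programs by Le Thi, Pham Dinh, and Le Dung Muu [8]. There the weight is chosen to rule out each of the finitely many infeasible vertices. We keep the idea of ruling out finitely many test points, but choose the points differently. This simplifies the argument in three ways. First, we do not need the theorem that an optimum is attained at a vertex. Any point with the right active constraints will serve, and this takes three lines to prove. Second, the vertex argument needs a further step to pass from optimal vertices to all optimal points. Our test points are chosen outside $S$ to begin with, so an arbitrary solution is handled directly. Third, the same proof applies when $Z$ is unbounded, where a weight computed from the vertices can be too small (Example E2).

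## II. The Penalized Problem

For a given $x$, the follower's *primal* problem is the following.

P2:

$$\operatorname*{Max}_{y\in Y(x)}\ dy. \tag{2}$$

With $W=\{w\ge0:\ w'D\ge d\}$, its dual is the following.

P3:

$$\operatorname*{Min}_{w\in W}\ w'(q-Cx). \tag{3}$$

The duality gap is $\pi(z,w)=w'(q-Cx)-dy$. For a weight $K\ge0$, the penalized problem of [1] is the following.

P4:

$$P(K)=\sup_{z\in Z,\ w\in W}\ \hat F(z,w,K),\qquad \hat F(z,w,K)=F(z)-K\pi(z,w). \tag{4}$$

A *solution* of any of these problems means a global one.

Duality enters in two places. The duality theorem states that if a linear program has a solution, then so does its dual, with the same value. Thus, each $z\in S$ has some $w\in W$ with $\pi(z,w)=0$, and so

$$F(z)\le P(K)\qquad\text{for all }z\in S,\ K\ge0. \tag{5}$$

Next, for $z=(x,y)\in Z$, $w\in W$, and $\bar y\in Y(x)$, we have $w'(q-Cx)\ge w'D\bar y\ge d\bar y$. Hence $\pi(z,w)\ge d\bar y-dy$. Taking $\bar y=y$ gives $\pi\ge0$ on $Z\times W$. If $z\notin S$, we fix a reply $\bar y$ better than $y$ and put $\delta(z)=d\bar y-dy$. Then

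$$\pi(z,w)\ge\delta(z)>0\qquad\text{for all }z\in Z\setminus S,\ w\in W. \tag{6}$$

## III. Theoretical Results

*Definition:* Write $Z=\{z:\ \sigma_i(z)\ge0,\ i=1,\dots,n\}$, where the $\sigma_i$ are the affine slack functions of all the constraints, including the sign constraints. The *active set* of $z\in Z$ is $I(z)=\{i:\ \sigma_i(z)=0\}$.

There are at most $2^n$ active sets. The first theorem is a standard fact (compare [9, Theorem 32.1]), and we include its proof.

*Theorem 1:* If $z$ maximizes an affine function $h$ over $Z$, then so does every $u\in Z$ with $I(u)=I(z)$.

*Proof:* For small $\varepsilon>0$, the point $z+\varepsilon(z-u)$ lies in $Z$, since the slacks in $I(z)$ remain zero and the others remain positive. Hence $h(z)+\varepsilon[h(z)-h(u)]\le h(z)$, that is, $h(u)\ge h(z)$. ⊗

We can now prove that the penalty is exact.

*Theorem 2:* Under H, there is a finite $K^*$ such that, for every $K\ge K^*$ and every solution $(z,w)$ of P4, the point $z$ solves P1 and $\pi(z,w)=0$.

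*Proof:* Fix $s\in S$. For each active set that occurs in $Z\setminus S$, choose one point $u\in Z\setminus S$ with that active set. These points are finite in number and each has $\delta(u)>0$. We can therefore choose $K^*>0$ so that all of them satisfy

$$F(u)-K^*\delta(u)<F(s). \tag{7}$$

Let $K\ge K^*$ and let $(z,w)$ solve P4. Suppose that $z\notin S$, and let $u$ be the chosen point with $I(u)=I(z)$. The point $z$ maximizes the affine function $\hat F(\cdot,w,K)$ over $Z$, and by Theorem 1 so does $u$. Then (6), (7), and (5) give

$$P(K)=F(u)-K\pi(u,w)\le F(u)-K^*\delta(u)<F(s)\le P(K),$$

which is a contradiction. Thus $z\in S$. By (5), every $t\in S$ satisfies

$$F(t)\le P(K)=F(z)-K\pi(z,w)\le F(z).$$

So $z$ solves P1, and taking $t=z$ gives $\pi(z,w)=0$. ⊗

Under the hypotheses of [1], the set $Z\times W$ is nonempty and compact, so P4 has a solution for every $K$. This completes the proof of [1, Theorem 3].

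The next theorem is a supplement, which provides solutions of P4 without compactness. It uses one more standard fact: a feasible linear program with a finite optimal value has a solution.

*Theorem 3:* Suppose that H holds and that $P(K_0)<\infty$ for some $K_0\ge0$, as is the case with $K_0=0$ when $Z$ is bounded. Then P4 has a solution for every $K\ge K_0$. For $K\ge\max\{K_0,K^*\}$, its solutions are exactly the pairs $(z,w)$ in which $z=(x,y)$ solves P1 and $w$ solves P3 at $x$.

*Proof:* By H, both $Z$ and $W$ are nonempty. Let $K\ge K_0$. Since $\pi\ge0$, we have $P(K)\le P(K_0)<\infty$. Let $T\subset Z$ consist of one point for each active set that occurs in $Z$.

For each $w\in W$, the affine function $\hat F(\cdot,w,K)$ attains its maximum over $Z$, and by Theorem 1 it does so in $T$. For each $t\in T$, the affine function $\hat F(t,\cdot,K)$ attains its maximum over $W$ at some $w_t$. The best of the finitely many pairs $(t,w_t)$ solves P4.

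Now let $K\ge K^*$ as well. By Theorem 2, $P(K)$ is the optimal value of P1, and a pair in $Z\times W$ attains this value exactly when $z$ solves P1 and $\pi(z,w)=0$. For $z\in S$, the last condition says that $w$ solves P3. ⊗

## IV. The Algorithm

Under the hypotheses of Theorem 3, the penalty approach of [1, Theorem 5] can be run without knowing $K^*$.

*Step 0 (Initialization):* Set $K=K_0$ and choose $\lambda>0$.

*Step 1:* Find a solution $(z,w)$ of P4.

*Step 2 (Optimality Test):* If $\pi(z,w)=0$, stop. Otherwise, replace $K$ by $K+\lambda$ and go to Step 1.

Step 1 is well defined by Theorem 3. By Theorem 2, the procedure stops at the latest when $K$ reaches or passes $K^*$. When it stops, $z\in S$ by (6) and $F(z)=P(K)$, so $z$ solves P1 by (5). This conclusion requires a global solution in Step 1. We make no claim here about the local search by alternating linear programs in [1].

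## V. Illustrative Examples

*Example E1 [1]:* Let $x$ and $y$ be scalars. The leader maximizes $x+3y$. The follower maximizes $-3y$ subject to $x,y\ge0$ and

$$x+2y\ge10,\quad x-2y\le6,\quad 2x-y\le21,\quad x+2y\le38,\quad -x+2y\le18.$$

Here $W$ is unbounded, so the example lies outside the hypotheses of [1], but Theorems 2 and 3 apply. The set $Z$ is a hexagon, and $S$ is its lower boundary, through $(0,5)$, $(8,1)$, $(12,3)$, and $(16,11)$. Take $s=(16,11)$, so that $F(s)=49$. Six active sets occur in $Z\setminus S$. Table I lists a point for each, with $\delta$ computed from the follower's best reply.

TABLE I
TEST POINTS FOR EXAMPLE E1

| $u$ | $(8,5)$ | $(0,7)$ | $(0,9)$ | $(2,10)$ | $(10,14)$ | $(12,13)$ |
|---|---|---|---|---|---|---|
| $F(u)$ | 23 | 21 | 27 | 32 | 52 | 51 |
| $\delta(u)$ | 12 | 6 | 12 | 18 | 36 | 30 |

Condition (7) holds for every $K^*>1/12$. This bound cannot be lowered. For $K<1/12$, the point $(10,14)$ with an optimal dual vector has value $52-36K>49$, so no solution of P4 has $z\in S$.

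*Example E2:* The leader maximizes $y$ subject to $0\le x\le1$, and the follower maximizes $-y$ subject to $-y\le0$. Then

$$Z=[0,1]\times[0,\infty),\qquad S=[0,1]\times\{0\},\qquad W=[0,1],\qquad \hat F=(1-K)y.$$

Both vertices of $Z$ lie in $S$, so they put no restriction on the weight. Yet P4 is unbounded for $K<1$, and for $K=1$ it has solutions with $z\notin S$. The test points $(0,1)$, $(1/2,1)$, and $(1,1)$ give the correct condition $K^*>1$ in (7).

If the leader also imposes $1\le y\le2$, then $Z$ and $W$ are nonempty and bounded and the follower always has an optimal reply, but $S$ is empty. Thus, H cannot be omitted, even under the standing assumptions of [1].
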